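\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sco}{\dot\ell_{\theta_0}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\large ADVERSARIAL ESTIMATION UNDER MISSPECIFICATION:\\
THE SHARP RANGE OF ROOT-$n$ NORMALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaji, Manresa, and Pouliot showed that the adversarial estimator of a possibly misspecified structural model is asymptotically normal if a high-level orthogonality condition holds. We construct an adversarial estimator that has the same expansion without that condition, even where the discriminator cannot be estimated at rate $n^{-1/4}$. Let the log likelihood ratio be close to a $p$-smooth function of an unknown $d^*$-dimensional representation, one of $\exp(n^\sigma)$ candidates. Our estimator is root-$n$ normal if $\sigma+\max\{d^*/(4p),1/2\}<1$. If the inequality is reversed, there are models in which no estimator is root-$n$ consistent, even with a known likelihood. For index models, the threshold moves from $d^*<2p$ to $d^*<4p$. The densities need not be smooth, their ratio need not be bounded, and the synthetic sample need not be larger than the actual one.
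\end{abstract}

\section{Introduction}

Structural models are often easy to simulate and rarely exactly true. Inference for them calls for an estimator that uses only simulation and keeps a root-$n$ normal limit under misspecification.

Kaji, Manresa, and Pouliot \cite{kmp}, henceforth KMP, built such an estimator on the generative adversarial networks of \cite{gan}. A discriminator is trained to separate actual from simulated observations, and the parameter is chosen to make its task as hard as possible. Their main result, Theorem 3, gives a normal limit around the Jensen--Shannon projection of the truth on the model. It rests on their Assumption 3, called orthogonality, under which increments of the estimated loss match those of the oracle loss up to $o_P(n^{-1})$. KMP check this for logistic discriminators and leave it open for nonparametric ones. They regard a discriminator rate faster than $n^{-1/4}$ as apparently necessary, though insufficient. They obtain that rate when the log likelihood ratio has smoothness $p$ and underlying dimension $d^*<2p$.

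This paper removes both requirements and finds the condition that takes their place. Suppose that the log likelihood ratio is well approximated by $g(w(x))$, where $g$ is an unknown $p$-smooth function of $d^*$ arguments and $w$ is an unknown member of a class of size $\exp(n^{\sigma+o(1)})$. The class may consist of linear indices or of neural networks. We obtain the expansion in KMP's Theorem 3 whenever
\begin{equation}\label{eq:range}
  \sigma+\max\Bigl\{\frac{d^*}{4p},\frac12\Bigr\}<1 .
\end{equation}
We also show that the constant $1$ cannot be increased for any $(d^*,p)$. In comparison, the usual condition for a discriminator rate faster than $n^{-1/4}$ is $\sigma<1/2$ together with $d^*<2p$.

There are two ideas. First, the adversary uses a committee of interpolating classifiers, each of which has small bias and large variance. A jackknife removes the effect of the variance on the loss. We prove an exponential inequality for the committee that is strong enough to allow maximization over exponentially many representations. Second, the maximized loss is smoothed in the parameter. Accuracy of its level then implies accuracy of its slope, and orthogonality is no longer needed.

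Central limit theorems for adversarial estimators with a fixed finite-dimensional discriminator are proved in \cite{biau,shen}. Metzger \cite{metzger} treats sieve and neural network adversaries under conditions that make them converge quickly. Gach and P\"otscher \cite{gach} prove normality of a simulated minimum distance estimator under misspecification, for univariate densities of smoothness above $1/2$ and a synthetic sample of order larger than $n^2$. For scalar functionals of smooth densities, the threshold of a quarter of the dimension is classical \cite{br,bm}; see \cite{krish,bs} for divergences. The divergence estimators of \cite{nwj,hm} need smoothness of the ratio only and are based on first-order arguments. The restriction $\sigma<1/2$ parallels the limit that Gu \cite{gu} finds for generic learners in the partially linear model. To our knowledge, the joint boundary \eqref{eq:range} is new, and so is normality of the structural parameter throughout this range.

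Several tools are borrowed. Undersmoothing on independent subsamples follows \cite{nr,mcclean}. The generalized jackknife is from \cite{sgo}, and related extrapolations of divergence estimators appear in \cite{moon}. We use the mixture representation of proper scores \cite{schervish}, maximum-volume bases \cite{ak}, and the sample compression argument \cite{lw}. Smoothing in the parameter is akin to the higher-order numerical derivatives of \cite{hmn}. The lower bound uses the second moment method \cite{ingster} and, as in \cite{rb}, holds at a fixed distribution.

The gain has a price. Our estimator modifies that of KMP, and we do not claim that theirs is normal on all of \eqref{eq:range}. We need a compact parameter space and more than two derivatives of the population loss in the parameter. We do not address the cost of searching a large class of representations.

Section \ref{sec:frame} defines the estimator. Section \ref{sec:ex} works out \eqref{eq:range} in examples. Section \ref{sec:stat} states the results, which are proved in the Appendix.

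\section{Adversarial Estimation with a Committee}\label{sec:frame}

We keep the notation of KMP. The data $X_1,\dots,X_n$ are i.i.d.\ from $P_0$ on $\cX$. The shocks $\tilde X_1,\dots,\tilde X_m$ are i.i.d.\ from $\tilde P_0$ and independent of the data. The synthetic observations are $X_{i,\theta}=T_\theta(\tilde X_i)\sim P_\theta$ for $\theta\in\Theta\subset\mathbb R^k$. The three empirical measures are $\PP_0$, $\tilde\PP_0$, and $\PP_\theta$. Throughout, $n/m\to\kappa\in[0,\infty)$. The densities $p_0$ and $p_\theta$ refer to an arbitrary dominating measure, and $T_\theta$ and $p_\theta$ are jointly measurable in $\theta$ and their argument.

Let $\Lambda$ be the logistic cdf and $\lambda_\theta=\log(p_0/p_\theta)\in[-\infty,\infty]$. The oracle discriminator is $D_\theta=\Lambda(\lambda_\theta)$. The oracle loss and its mean are
\[
 \MM_\theta(D_\theta)=\PP_0\log D_\theta+\PP_\theta\log(1-D_\theta),\qquad M(\theta)=\E\,\MM_\theta(D_\theta).
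\]
The target $\theta_0$ is the minimizer of $M$. We do not assume $P_0=P_{\theta_0}$.

The researcher chooses a finite class $\cW_n$ of measurable maps $w:\cX\to[0,1]^{d^*}$, an integer $J\ge2$, a committee size $B\le(n\wedge m)/4$ divisible by $J$, and a bandwidth $b$. Put
\[
 S_n=1+\log|\cW_n|,\quad N=\Bigl\lfloor\frac{n\wedge m}{4B}\Bigr\rfloor,\quad L=\lceil2\log_2n\rceil,\quad q=\lceil d^*/2\rceil-1 ,
\]
so that $NB\asymp n$. Let $\phi(z)\in\mathbb R^r$ list the monomials in $z\in\mathbb R^{d^*}$ of degrees $0$ to $q$. For given $\theta$, $w$, and an integer $t$, a \emph{round} consists of three steps.

\emph{Drawing.} Shuffle both samples. To make a labeled draw $(\xi,Y)$, toss a coin $Y$ with success probability $\pi_t=\Lambda(-t)$. Let $\xi$ be the next unused actual observation if $Y=1$ and the next unused synthetic one if $Y=0$. The draws are i.i.d.\ with
\[
 \Pr(Y=1\mid\xi=x)=\eta_t(x):=\Lambda(\lambda_\theta(x)-t).
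\]
Give each draw the location $Z=(1-1/n)w(\xi)+U/n$, where $U$ is an independent uniform point of $[0,1)^{d^*}$. The first $NB$ draws form a test set. The next ones form $B$ training sets whose sizes are independent Poisson variables with mean $N$. If this takes more than $n\wedge m$ draws, all votes below are set to zero.

\emph{Voting.} A set of training points \emph{reproduces} $z$ if its vectors $\phi(Z_i)$ are linearly independent and
\[
 \phi(z)=\sum_ia_i\phi(Z_i)\qquad\text{with all }|a_i|\le1 .
\]
Consider the dyadic cubes of levels $l=0,\dots,L$ (side $2^{-l}$) that contain $z$. Given one training set, select the smallest of them that holds a reproducing set. Choose such a set in it by a fixed measurable rule that uses only $z$ and the locations in that cube. The \emph{vote} is $V(z)=\sum_ia_iY_i$. If no cube qualifies, select the cube of level $0$ and put $V(z)=0$. Thus $|V|\le r$. For $d^*\le2$, the vote is simply the label of a near neighbor. Let $\bar V_j$ be the average of the first $jB/J$ votes, $j=1,\dots,J$.

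\emph{Scoring.} Fix a $C^\infty$ function $\psi\ge0$ supported on $[-1,1]$ with $\sum_{t\in\mathbb Z}\psi(s-t)=1$. For $y\in\{0,1\}$ and $u\in\mathbb R$, define
\[
 \Psi_t(y,u)=\int_y^u(y-s)\omega_t(s)\,ds,\qquad
 \omega_t(s)=\frac{\psi(\Lambda^{-1}(s))}{s(1-s)[(1-\pi_t)s+\pi_t(1-s)]},
\]
with $\omega_t=0$ outside $(0,1)$. This is the part of the cross-entropy that concerns log likelihood ratios near $t$ (Lemma \ref{lem:score}). Let $c_1,\dots,c_J$ solve the Vandermonde system $\sum_jc_j=1$ and $\sum_jc_jj^{-i}=0$ for $1\le i<J$. The score of the round is
\[
 \CC=\frac1{NB}\sum_{i\in\mathrm{test}}\ \sum_{j=1}^Jc_j\Psi_t(Y_i,\bar V_j(Z_i)).
\]

For each $|t|\le L$, run $B$ rounds on the same data with independent auxiliary randomness, and call the average score $\CC_{\theta,t}(w)$. The auxiliary randomness is held fixed across $\theta$ and $w$. Let $\cK$ be a $C^\infty$ function supported in the unit ball of $\mathbb R^k$, with integral one and vanishing moments of orders $1,\dots,J$. Let $\Theta_b$ be the set of points whose closed $b$-ball lies in $\Theta$. The estimator is a measurable solution of
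\begin{equation}\label{eq:est}
 \hat\theta\in\mathop{\arg\min}_{\theta\in\Theta_b}\int\hat\MM_{\theta+bu}\,\cK(u)\,du,
 \qquad
 \hat\MM_\theta=\max_{w\in\cW_n}\sum_{|t|\le L}\CC_{\theta,t}(w).
\end{equation}

The estimator exploits the following structure. Let $\|g\|_{C^p}$ be the H\"older norm on $[0,1]^{d^*}$. It bounds the derivatives up to order $\lceil p\rceil-1$ and the H\"older constants, with exponent $p+1-\lceil p\rceil$, of those of the highest order. Using KMP's distance
\[
 d_\theta(D,D')^2=(P_0+P_\theta)\bigl[(\sqrt D-\sqrt{D'})^2+(\sqrt{1-D}-\sqrt{1-D'})^2\bigr],
\]
define the approximation error
\[
 \alpha_n(A)=\sup_{\theta\in\Theta}\inf\bigl\{d_\theta(\Lambda(g\circ w),D_\theta):w\in\cW_n,\ \|g\|_{C^p}\le A\bigr\}.
\]

\begin{defn}[Type]
Let $p>0$ and $\sigma\ge0$. The problem is of \emph{type} $(d^*,p,\sigma)$ if $S_n\le n^{\sigma+o(1)}$ and $\alpha_n(A_n)=O(n^{-1/4-c})$ for some $c>0$ and some $1\le A_n\le n^{o(1)}$.
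\end{defn}

This restricts only the ratio $p_0/p_\theta$. The distributions themselves may be discrete, singular, or irregular in any other way.

\section{Illustration with Three Examples}\label{sec:ex}

In each example we use that $\sqrt\Lambda$ and $\sqrt{1-\Lambda}$ are bounded and Lipschitz, so that an approximation of $\lambda_\theta$ outside a set of small probability gives an approximation in $d_\theta$.

\subsection{Index Models}

Let $\lambda_\theta(x)=f_\theta(\Gamma_\theta x)$ on $\mathbb R^d$, where $\Gamma_\theta$ is an unknown $d^*\times d$ matrix with entries in $[-1,1]$. This is level $0$ of the hierarchical models used by KMP. Suppose that, uniformly in $\theta$, the tails of $P_0$ and $P_\theta$ are subexponential and the $C^p$ norm of $f_\theta$ on $[-R,R]^{d^*}$ grows at most polynomially in $R$.

Let $\Gamma$ range over a grid of mesh $n^{-1/(p\wedge1)}$. Let $w(x)$ be $\Gamma x$, truncated at $\pm\log^2n$ and rescaled to the unit cube. Then $S_n=O(\log n)$, and $\alpha_n(A_n)\le n^{-1+o(1)}$ with $A_n$ a power of $\log n$. The type is $(d^*,p,0)$, and \eqref{eq:range} reads $d^*<4p$ for every $d$. With $p=2$, the condition $d^*<2p$ allows three indices, whereas \eqref{eq:range} allows seven.

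\subsection{Neural Networks}

Let $\lambda_\theta$ follow a hierarchical model of any level, with order $d'$ and smoothness $p'$. Under subexponential tails, KMP (Online Appendix S.2) approximate $D_\theta$ within $n^{-p'/(2p'+d')+o(1)}$ in $d_\theta$. They use Lipschitz networks of fixed depth with $n^{d'/(2p'+d')+o(1)}$ polynomially bounded weights. Suppose that these bounds hold uniformly in $\theta$.

Round the weights to a fine grid of polynomial size, truncate the output logit at $\pm L$, and rescale it to $[0,1]$. This defines $\cW_n$, and $g$ may be taken affine. If $d'<2p'$, the type is $(1,1,\sigma)$ with $\sigma=d'/(2p'+d')<1/2$, so \eqref{eq:range} holds. In the range where KMP have a discriminator rate faster than $n^{-1/4}$, we therefore get normality without assuming orthogonality.

\subsection{Rough Functions of Nonparametric Features}

Let $\lambda_\theta=g_\theta\circ f_\theta$ with $\sup_\theta\|g_\theta\|_{C^p}<\infty$ and $p\ge1$. Let $f_\theta$ belong to a known class of maps into $[0,1]^{d^*}$ whose log covering number in the supremum norm is $O(\delta^{-\nu})$ at radius $\delta$. Taking an $n^{-1/4-c}$-net with small $c$, we can satisfy \eqref{eq:range} if
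\[
 \nu<2\quad\text{and}\quad\nu+d^*/p<4 .
\]
The usual entropy condition for a rate faster than $n^{-1/4}$ is $\nu<2$ and $d^*/p<2$. Here, simpler features allow a rougher outer function.

\section{Statistical Properties}\label{sec:stat}

\subsection{Convergence of the Loss}

The first result is a finite-sample bound. It makes no assumption on the model.

\begin{thm}[Rate of convergence of committee loss]\label{thm:loss}
Let $p>0$, $A\ge1$, and $\gamma=\min\{2p/d^*,1\}$. Then
\begin{multline*}
 \sup_{\theta\in\Theta}\E\bigl|\hat\MM_\theta-\MM_\theta(D_\theta)\bigr|\\
 \le CL^4\Bigl[\alpha_n(A)^2+A^{2q+2}\Bigl(\frac Bn\Bigr)^{\gamma}+\sqrt{\frac{S_n}{nB}}+\frac{S_n}n+B^{-J}\Bigr],
\end{multline*}
where $C$ depends only on $d^*$, $p$, $J$, $\psi$, and an upper bound for $n/m$.
\end{thm}

The second term is the squared bias of one vote. The variance of the committee is of order $1/B$, but it enters only through the third and fifth terms. We can therefore take $B$ only slightly larger than $S_n$.

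\subsection{Asymptotic Distribution}

We need the population loss to be regular in the parameter.

\begin{asm}[Identification and smooth population loss]\label{asm:pop}
$\Theta$ is compact. The function $M$ is continuous and has a unique minimizer $\theta_0$, which is interior. It is infinitely differentiable near $\theta_0$, and $\tilde I_{\theta_0}=2\nabla^2M(\theta_0)$ is positive definite.
\end{asm}

The next assumption asks for either a smooth simulator or a somewhat larger synthetic sample. The second option admits discontinuous simulators.

\begin{asm}[Differentiable model and synthetic data generation]\label{asm:sim}
The model is differentiable in quadratic mean at $\theta_0$ with score $\sco$, and one of the following holds.
\begin{enumerate}
\item[(a)] The map $\theta\mapsto\log(1-D_\theta)\circ T_\theta$ is differentiable in $L^2(\tilde P_0)$ at $\theta_0$. We write its derivative as $(D_{\theta_0}\sco)\circ T_{\theta_0}+\tau$.
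\item[(b)] $m\ge n^{1+c_1}$ for some $c_1>0$. We then put $\tau=0$.
\end{enumerate}
\end{asm}

Under these assumptions, smoothing takes the place of orthogonality for any estimated loss.

\begin{prop}[Normality from the level of the loss]\label{prop:smooth}
Let Assumptions \ref{asm:pop} and \ref{asm:sim} hold. Let $b=n^{-\varepsilon}$ and $J\ge1/\varepsilon$, where $0<\varepsilon<1/(2k+4)$ and, in case (b), $\varepsilon<c_1/2$. Let $\hat\MM_\theta$ be any jointly measurable random function with
\[
 \sup_{\theta\in\Theta}\E|\hat\MM_\theta-\MM_\theta(D_\theta)|=o(b/\sqrt n).
\]
Then the minimizer in \eqref{eq:est} satisfies
\begin{multline}\label{eq:exp}
 \sqrt n(\hat\theta-\theta_0)=2\tilde I_{\theta_0}^{-1}\sqrt n\Bigl[(\PP_0-P_0)(1-D_{\theta_0})\sco\\
 -(\tilde\PP_0-\tilde P_0)\bigl((D_{\theta_0}\sco)\circ T_{\theta_0}+\tau\bigr)\Bigr]+o_P(1).
\end{multline}
\end{prop}

Combining the two results gives the main theorem.

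\begin{thm}[Asymptotic distribution of generator]\label{thm:main}
Let Assumptions \ref{asm:pop} and \ref{asm:sim} hold, and let the problem be of a type $(d^*,p,\sigma)$ that satisfies \eqref{eq:range}. For every sufficiently small $\varepsilon>0$, the estimator with
\[
 b=n^{-\varepsilon},\qquad J=\lceil1/\varepsilon\rceil,\qquad B=J\lceil n^{\sigma+4\varepsilon}\rceil
\]
satisfies \eqref{eq:exp}. Hence $\sqrt n(\hat\theta-\theta_0)\leadsto N(0,\tilde I_{\theta_0}^{-1}\Sigma\tilde I_{\theta_0}^{-1})$, where
\[
 \Sigma=4\Var_{P_0}\bigl((1-D_{\theta_0})\sco\bigr)+4\kappa\Var_{\tilde P_0}\bigl((D_{\theta_0}\sco)\circ T_{\theta_0}+\tau\bigr).
\]
\end{thm}

The centering terms in \eqref{eq:exp} cancel. Indeed, $P_0(1-D_{\theta_0})\sco=P_{\theta_0}D_{\theta_0}\sco$, and $\nabla M(\theta_0)=0$ then gives $\tilde P_0\tau=0$. So \eqref{eq:exp} is the expansion in KMP's Theorem 3. They write the variance with uncentered second moments, which agrees with $\Sigma$ when $P_{\theta_0}D_{\theta_0}\sco=0$.

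Their efficiency result also carries over. Let $I_{\theta_0}$ be the Fisher information.

\begin{coro}[Efficiency of generator]\label{cor:eff}
Let $P_0=P_{\theta_0}$, let $\cX$ be a separable metric space, and let $T_\theta\to T_{\theta_0}$ in $\tilde P_0$-probability as $\theta\to\theta_0$. Then differentiability in quadratic mean implies Assumption \ref{asm:sim}(a) with $\tau=0$, and the limit in Theorem \ref{thm:main} is $N(0,(1+\kappa)I_{\theta_0}^{-1})$.
\end{coro}

\subsubsection{On Assumptions \ref{asm:pop} and \ref{asm:sim}}

The proof uses $J+1$ continuous derivatives of $M$. They do not require any smoothness of $p_0$. To see this, write $M(\theta)=P_0\varphi(\log p_\theta-\log p_0)$ with $\varphi(s)=-\log(1+e^s)-e^s\log(1+e^{-s})$. The function $\varphi'(s)=-e^s\log(1+e^{-s})$ is bounded together with all its derivatives. So $M$ is smooth if $\log p_\theta$ is smooth in $\theta$ and its derivatives have local envelopes with all moments under $P_0$.

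When the ordinary chain rule applies, $\tau=\dot T_{\theta_0}^\top[\nabla_x\log(1-D_{\theta_0})]\circ T_{\theta_0}$. This is the term that KMP call $\tau_n$.

\subsection{What If the Inequality Is Reversed?}

Beyond the boundary in \eqref{eq:range}, the parametric rate is out of reach for every method.

\begin{thm}[Impossibility of root-$n$ estimation]\label{thm:lower}
Suppose that $\sigma\ge0$ and $\sigma+\max\{d^*/(4p),1/2\}>1$. There exist a one-parameter model, classes $\cW_n$, a family $\mathcal P$ of distributions, and $c_2>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $P_0\in\mathcal P$, the problem is of type $(d^*,p,\sigma)$, and Assumptions \ref{asm:pop} and \ref{asm:sim}(b) hold with $m=n^2$.
\item[(ii)] For every sequence of possibly randomized estimators $\check\theta_n$, which may use full knowledge of the model, there is a fixed $P_0\in\mathcal P$ such that
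\[
 \limsup_{n\to\infty}\Pr\bigl(|\check\theta_n-\theta_0|>n^{-1/2+c_2}\bigr)\ge\tfrac12 .
\]
\end{enumerate}
If $\sigma=0$, one can take $\cX\subset[0,1]^{d^*}$ and let $\cW_n$ consist of the identity map.
\end{thm}

Two questions remain open. One is the case of equality in \eqref{eq:range}. The other concerns particular classes $\cW_n$, since Theorem \ref{thm:lower} constructs an unfavorable one when $\sigma>0$. For example, we do not settle hierarchical models of positive level in which every layer has $2p'\le d'<4p'$.

\appendix
\section*{Appendix}

\section{Proofs}

In the proof of Theorem \ref{thm:loss} and in Appendix \ref{app:lem}, constants depend only on the quantities listed in that theorem. We may assume $p\le d^*/2$, because lowering $p$ to $d^*/2$ keeps $\gamma$ and increases $\|g\|_{C^p}$ by at most a constant factor. Then $\gamma=2p/d^*$ and $\lceil p\rceil-1\le q$.

A round runs out of draws with probability at most $e^{-cn}$, and all scores are bounded. We may therefore supply independent fictitious draws whenever this happens, at an exponentially small cost in Theorem \ref{thm:loss}. Within a round, the training sets are then i.i.d.\ Poisson processes, independent of the test set.

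For fixed $(\theta,w,t)$, let $\mu$ be the law of $(\xi,Z)$ and let $v(z)=\E V(z)$. Define
\[
 \cR(x,u)=\int_{\eta_t(x)}^u(s-\eta_t(x))\omega_t(s)\,ds\ge0,\qquad
 \Delta_t(w)=\int\cR(x,v(z))\,d\mu(x,z).
\]
Let $\CC^\circ=(NB)^{-1}\sum_{i\in\mathrm{test}}\Psi_t(Y_i,\eta_t(\xi_i))$ be the oracle score of a round. It does not depend on $w$.

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Fix $\theta$, and let $\CC_t^\circ$ be the average of $\CC^\circ$ over the $B$ rounds for $t$. Given the two samples, these rounds are i.i.d., and $\CC^\circ$ has conditional mean
\[
 \MM^t=\pi_t\PP_0\Psi_t(1,\eta_t)+(1-\pi_t)\PP_\theta\Psi_t(0,\eta_t).
\]
Its expected conditional variance is at most $\Var(\CC^\circ)\lesssim1/n$. Hence $\E|\CC_t^\circ-\MM^t|\lesssim(nB)^{-1/2}$.

We have $\log\Lambda(\lambda)=-\int_\lambda^\infty\Lambda(-s)ds$ and $\log(1-\Lambda(\lambda))=-\int_{-\infty}^\lambda\Lambda(s)ds$. Also, $\sum_{|t|\le L}\psi(s-t)=1$ for $|s|\le L$. Lemma \ref{lem:score}(i) thus bounds $\E|\sum_{|t|\le L}\MM^t-\MM_\theta(D_\theta)|$ by
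\[
 \int_{|s|>L}\bigl[\Lambda(-s)P_0(\lambda_\theta\le s)+\Lambda(s)P_\theta(\lambda_\theta\ge s)\bigr]ds\le4e^{-L}\le4n^{-2},
\]
where we used $P_0(\lambda_\theta\le s)\le e^s$ and $P_\theta(\lambda_\theta\ge s)\le e^{-s}$. Therefore
\begin{equation}\label{eq:oracle}
 \E\Bigl|\sum_{|t|\le L}\CC_t^\circ-\MM_\theta(D_\theta)\Bigr|\lesssim L(nB)^{-1/2}.
\end{equation}

Apply Lemma \ref{lem:round} with $y=\log|\cW_n|+2L\le2LS_n$ to every $w$, every $t$, and every round. Outside an event of probability at most $2J(2L+1)Bn^{-4}$,
\[
 -2\Delta_t(w)-\varrho\le\CC_{\theta,t}(w)-\CC_t^\circ\le\varrho\quad\text{for all $w$ and $t$},
\]
where $\varrho\lesssim L^3[\sqrt{S_n/(nB)}+S_n/n+B^{-J}]$. Sum over $t$ and maximize over $w$. For any $w^*\in\cW_n$, this gives
\[
 \Bigl|\hat\MM_\theta-\sum_{|t|\le L}\CC_t^\circ\Bigr|\le(2L+1)\varrho+2\sum_{|t|\le L}\Delta_t(w^*).
\]
On the exceptional event, the left side is $O(L)$. Since $\cR(x,u)\lesssim(u-\eta_t(x))^2$, Lemma \ref{lem:vote}(ii) yields
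\[
 \Delta_t(w^*)\lesssim L^3\bigl[d_\theta(\Lambda(g\circ w^*),D_\theta)^2+A^{2q+2}N^{-\gamma}\bigr]
\]
whenever $\|g\|_{C^p}\le A$. Take expectations, take the infimum over $(w^*,g)$, and add \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Let $\bar\MM(\theta)$ be the integral in \eqref{eq:est}, and let $\bar M(\theta)$ be the same integral of $M$. We have $P_0D_\theta^{-1}\le2$, $P_\theta(1-D_\theta)^{-1}\le2$, and $\log^2s\le s$ for $s\ge1$. So the oracle loss has variance $O(1/n)$ uniformly in $\theta$, and $\sup_\theta\E|\hat\MM_\theta-M(\theta)|=O(n^{-1/2})$. Differentiating the kernel gives, for $j=0,1,2$,
\[
 \sup_{\Theta_b}\|\nabla^j(\bar\MM-\bar M)\|\lesssim b^{-k-j}\int_\Theta|\hat\MM_\theta-M(\theta)|\,d\theta=O_P(b^{-k-2}n^{-1/2})=o_P(1).
\]
Moreover, $\sup_{\Theta_b}|\bar M-M|\to0$, and $\nabla^2\bar M\to\nabla^2M$ uniformly near $\theta_0$. Hence $\hat\theta$ is consistent, and its first-order condition gives
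\[
 \hat\theta-\theta_0=-\bigl(\tfrac12\tilde I_{\theta_0}+o_P(1)\bigr)^{-1}\nabla\bar\MM(\theta_0)
\]
with probability tending to one.

For a family $f=(f_\theta)$, let $\cG f=-b^{-1}\int f_{\theta_0+bu}\nabla\cK(u)\,du$. Then $\nabla\bar\MM(\theta_0)=\cG\hat\MM$. By the hypothesis on $\hat\MM_\theta$ and Fubini's theorem,
\[
 \nabla\bar\MM(\theta_0)=\cG M+(\PP_0-P_0)\cG[\log D_\theta]+(\tilde\PP_0-\tilde P_0)\cG[\log(1-D_\theta)\circ T_\theta]+o_P(n^{-1/2}).
\]
The first term equals $\int\nabla M(\theta_0+bu)\cK(u)\,du$, which is $O(b^J)=O(1/n)$.

The operator $\cG$ maps an affine function of $\theta$ to its gradient. So, if $f_\theta$ is differentiable in $L^2$ at $\theta_0$, Minkowski's inequality shows that $\cG f$ converges to the derivative in $L^2$. By Chebyshev's inequality, $\cG f$ can then be replaced by the derivative in the display, with an error $o_P(n^{-1/2})$.

Differentiability in quadratic mean implies that $s_\theta=\sqrt{p_\theta/p_0}$ has derivative $\frac12\sco s_{\theta_0}$ in $L^2(P_0)$. The function $s\mapsto-\log(1+s^2)$ has a bounded continuous derivative, so composition with it preserves differentiability in $L^2$, by dominated convergence. Thus $\log D_\theta=-\log(1+s_\theta^2)$ has derivative $-(1-D_{\theta_0})\sco$. This handles the second term, and Assumption \ref{asm:sim}(a) handles the third. In case (b), the third term is $O_P(b^{-1}m^{-1/2})=o_P(n^{-1/2})$, and the synthetic term in \eqref{eq:exp} is negligible as well.
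\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:range} is equivalent to $\gamma(1-\sigma)>1/2$, and it implies $\sigma<1/2$. For small $\varepsilon$, the choice of $B$ is admissible for all large $n$. The bound in Theorem \ref{thm:loss} with $A=A_n$ is at most
\[
 n^{o(1)}\bigl[n^{-1/2-2c}+n^{-\gamma(1-\sigma-4\varepsilon)}+n^{-1/2-2\varepsilon}+n^{\sigma-1}+n^{-4}\bigr].
\]
For small $\varepsilon$, this is $n^{-1/2-2\varepsilon+o(1)}=o(b/\sqrt n)$. Apply Proposition \ref{prop:smooth}, and then the central limit theorem to the two independent samples.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eff}]
Let $\theta=\theta_0+u$ and $\tilde s_\theta=\sqrt{p_0/p_\theta}\circ T_\theta$. For a bounded continuous $f:\cX\to\mathbb R^k$,
\begin{align*}
 \|\tilde s_\theta-1+\tfrac12u^\top f\circ T_\theta\|_{L^2(\tilde P_0)}
 &\le\|\sqrt{p_0}-\sqrt{p_\theta}+\tfrac12u^\top f\sqrt{p_\theta}\|_2\\
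 &\le\tfrac12\|u\|\,\|f-\sco\|_{L^2(P_0)}+o(\|u\|).
\end{align*}
Also, $f\circ T_\theta\to f\circ T_{\theta_0}$ in $L^2(\tilde P_0)$, and such $f$ are dense in $L^2(P_0)$. So $\tilde s_\theta$ has derivative $-\frac12\sco\circ T_{\theta_0}$. Consequently, $\log(1-D_\theta)\circ T_\theta=-\log(1+\tilde s_\theta^2)$ has derivative $\frac12\sco\circ T_{\theta_0}$. Since $D_{\theta_0}=1/2$, we get $\tau=0$ and $\Sigma=(1+\kappa)I_{\theta_0}$.

Next, $M(\theta)+2\log2=\int(\sqrt{p_\theta}-\sqrt{p_0})^2\chi(D_\theta)$, where
\[
 \chi(s)=\frac{s\log(2s)+(1-s)\log(2-2s)}{(\sqrt s-\sqrt{1-s})^2}
\]
extends continuously to $[0,1]$ with $\chi(1/2)=1$. As $D_\theta\to1/2$ in $P_0$-probability, the integral is $\frac14u^\top I_{\theta_0}u+o(\|u\|^2)$. Hence $\tilde I_{\theta_0}=I_{\theta_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hypothesis says that $\min\{2,4-d^*/p\}<4\sigma$. If $\sigma>0$, choose $\sigma'\in(0,\sigma)$ with the same property, and put $R_l=\lceil\exp(2^{4\sigma'l})\rceil$. If $\sigma=0$, put $\sigma'=0$ and $R_l=1$.

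\emph{Construction.} Take disjoint cubes $C_0,C_1,\dots$ in $[0,1]^{d^*}$ with sides of order $(l+1)^{-2}$. Let $z_0$ be the center of $C_0$. For $l\ge1$, place in $C_l$ a collection of $2K_l$ disjoint balls of radius $c\,2^{-l/p}$. With a small constant $c$, we can have $K_l\ge1$ for all $l$ and $K_l=2^{ld^*/p+o(l)}$. Let $G_l$ be the set of their centers, grouped in $K_l$ pairs.

Let $\cX$ be the disjoint union of $\{z_0\}$ and the product sets $\cX_l=G_l^{R_l}$. Let $\bar P$ spread mass $\mu_l=1/(l(l+1))$ uniformly over $\cX_l$. The model is
\[
 P_\theta=\theta\bar P+(1-\theta)\delta_{z_0},\qquad\Theta=[1/4,3/4].
\]
A member of $\mathcal P$ is specified by three choices for each $l$: a bit $\beta_l\in\{0,1\}$, a coordinate $j_l\le R_l$, and a function $\varsigma_l:G_l\to\{-1,1\}$ that takes opposite values within each pair. It is
\[
 P_0=\tfrac12(1+f)\bar P+\tfrac12\delta_{z_0},\qquad f(x)=\beta_l2^{-l}\varsigma_l(x_{j_l})\ \text{ for }x\in\cX_l .
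\]

\emph{Type.} Choose $c'>0$ with $\sigma'(1+4c')\le\sigma$, and let $l_n=\lfloor(1/4+c')\log_2n\rfloor$. Let $\cW_n$ consist of the maps that fix $z_0$ and project each $\cX_l$ on one coordinate, which is arbitrary for $l\le l_n$ and the first for $l>l_n$. Then $S_n\lesssim2^{4\sigma'l_n}\le n^\sigma$.

We have $\lambda_\theta(z_0)=-\log(2-2\theta)$ and $\lambda_\theta=\log(1+f)-\log(2\theta)$ elsewhere. Form $g$ from the constant $-\log(2\theta)$ by adding one smooth bump in $C_0$, to match the value at $z_0$, and one in each ball with $l\le l_n$. The bump centered at $z\in G_l$ has height $\log(1+\beta_l2^{-l}\varsigma_l(z))$, which is at most a constant times the $p$th power of its radius. The supports are disjoint, so $\|g\|_{C^p}=O(1)$. For the map $w$ that selects $j_1,\dots,j_{l_n}$, we get $\sup|g\circ w-\lambda_\theta|\lesssim2^{-l_n}\lesssim n^{-1/4-c'}$. The type is as claimed.

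\emph{Target.} The model is differentiable in quadratic mean, and
\[
 M'(\theta)=\int\dot p_\theta\log(1-D_\theta)=\log\Bigl(1+\frac1{2-2\theta}\Bigr)-\bar P\log\Bigl(1+\frac{1+f}{2\theta}\Bigr).
\]
Since $|f|\le1/2$, the function $M$ is smooth, $M''$ lies between two positive absolute constants, and $M'(1/4)<0<M'(3/4)$. This proves (i). The signs are balanced, so $M'$ depends on $P_0$ only through the bits. Changing $\beta_l$ from $0$ to $1$ adds
\[
 -\frac{\mu_l}2\log\Bigl(1-\frac{4^{-l}}{(1+2\theta)^2}\Bigr)\gtrsim\mu_l4^{-l}
\]
to $M'(\theta)$. It therefore moves $\theta_0$ by at least a constant times $\mu_l4^{-l}$.

\emph{Testing one bit.} Put a prior on $\mathcal P$ under which all choices are independent and uniform. Fix $l$ and condition on the choices for the other indices. Let $P^0$ be the distribution with $\beta_l=0$. A distribution with $\beta_l=1$ has density $1+f_l$ with respect to $P^0$, where $f_l=f1_{\cX_l}$.

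Consider two independent draws $f_l$ and $f_l'$. If their coordinates differ, then $P^0f_lf_l'=0$. If they agree, which has probability $1/R_l$, then $P^0f_lf_l'$ is $\frac12\mu_l4^{-l}$ times an average of $K_l$ independent random signs. Put $y=n4^{-l}$. The chi-square divergence of the law of the sample given $\beta_l=1$ from its law given $\beta_l=0$ is
\[
 \E(1+P^0f_lf_l')^n-1\le\frac{\cosh(y/K_l)^{K_l}-1}{R_l}\le\frac{\exp(\min\{y,y^2/K_l\})-1}{R_l}.
\]
Take $n=n_l=\lceil2^{(4+\epsilon)l}\rceil$. For small $\epsilon>0$,
\[
 \min\{y,y^2/K_l\}=2^{l\min\{2+\epsilon,\,4+2\epsilon-d^*/p\}+o(l)}=o(2^{4\sigma'l}).
\]
So the divergence tends to zero, whether $\sigma'>0$ or $\sigma'=0$, uniformly in the other choices. Every test of $\beta_l$ then errs with probability at least $1/2-o(1)$.

Choose $0<c_2<1/2-2/(4+\epsilon)$. Then $n_l^{-1/2+c_2}=o(\mu_l4^{-l})$, so for large $l$ an estimate within $n_l^{-1/2+c_2}$ of $\theta_0$ determines $\beta_l$. The prior mean of $\Pr(|\check\theta_{n_l}-\theta_0|>n_l^{-1/2+c_2})$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, the prior mean of its limit superior in $l$ is at least $1/2$. Hence some $P_0\in\mathcal P$ satisfies (ii).
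\end{proof}

\section{Supporting Lemmas}\label{app:lem}

Fix $(\theta,w,t)$. The function $\omega_t$ is supported on $[\Lambda(-1),\Lambda(1)]$, where its denominator is at least $\Lambda(-1)^3$. So $\omega_t$, $\Psi_t(y,\cdot)$, $\cR(x,\cdot)$, and each of their derivatives are bounded on $\mathbb R$, uniformly in $t$, $y$, and $x$. This uniformity is the reason that no bound on the likelihood ratio is needed.

\begin{lem}[Properties of the scores]\label{lem:score}\leavevmode
\begin{enumerate}
\item[(i)] For $\lambda\in[-\infty,\infty]$,
\begin{align*}
 \pi_t\Psi_t(1,\Lambda(\lambda-t))&=-\int_\lambda^\infty\Lambda(-s)\psi(s-t)\,ds,\\
 (1-\pi_t)\Psi_t(0,\Lambda(\lambda-t))&=-\int_{-\infty}^\lambda\Lambda(s)\psi(s-t)\,ds .
\end{align*}
\item[(ii)] Given $\xi=x$, the difference $\Psi_t(Y,u)-\Psi_t(Y,\eta_t(x))$ has mean $-\cR(x,u)$, and its square is at most $C\cR(x,u)$. Moreover, $\sqrt{\cR(x,\cdot)}$ is Lipschitz with a uniform constant.
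\item[(iii)] For every measurable $f:\cX\to\mathbb R$, $\mu(\Lambda(f-t)-\eta_t)^2\le16\,d_\theta(\Lambda(f),D_\theta)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Substitute $u=\Lambda(s-t)$. Then $ds=du/(u(1-u))$ and
\[
 \Lambda(-s)=\frac{\pi_t(1-u)}{(1-\pi_t)u+\pi_t(1-u)},\qquad
 \Lambda(s)=\frac{(1-\pi_t)u}{(1-\pi_t)u+\pi_t(1-u)}.
\]

(ii) Write $\eta=\eta_t(x)$ and $\Omega(u)=\int_\eta^u\omega_t$. The difference equals $\int_\eta^u(Y-s)\omega_t(s)ds$. This gives its mean and bounds its absolute value by $|\Omega(u)|$. Since $\Omega(s)$ lies between $0$ and $\|\omega_t\|_\infty(s-\eta)$,
\[
 \Omega(u)^2=2\int_\eta^u\Omega(s)\omega_t(s)\,ds\le2\|\omega_t\|_\infty\cR(x,u).
\]
Finally, Taylor's theorem shows that a nonnegative function $F$ on $\mathbb R$ satisfies $(F')^2\le2\|F''\|_\infty F$. Apply this to $F=\cR(x,\cdot)$.

(iii) Let $a=(\sqrt{\pi_tD_\theta},\sqrt{(1-\pi_t)(1-D_\theta)})$, and define $a'$ in the same way from $\Lambda(f)$. The law of $\xi$ has density $\|a\|^2$ with respect to $P_0+P_\theta$. The first coordinates of $a/\|a\|$ and $a'/\|a'\|$ are $\sqrt{\eta_t}$ and $\sqrt{\Lambda(f-t)}$. These unit vectors differ by at most $2\|a-a'\|/\|a\|$. Hence $\|a\|\,|\Lambda(f-t)-\eta_t|\le4\|a-a'\|$. Square this and integrate.
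\end{proof}

The next lemma shows that, whatever $\mu$ is, an integral of one vote concentrates like an average of about $N$ independent variables.

\begin{lem}[Concentration and bias of a vote]\label{lem:vote}
There is a constant $C_0$ such that, with $\delta=C_0L/N$, the following hold.
\begin{enumerate}
\item[(i)] Let $f$ and $\bar f$ be measurable with $|f(x,z,u)|\le\bar f(x,z)\le1/(4L\delta)$ for $|u|\le r$. Then $\zeta=\int f(x,z,V(z))\,d\mu$ satisfies
\[
 \log\E e^{\zeta-\E\zeta}\le2L\delta\,\mu\bar f^2 .
\]
\item[(ii)] If $\|g\|_{C^p}\le A$ with $A\ge1$, and $\alpha=d_\theta(\Lambda(g\circ w),D_\theta)$, then
\[
 \mu(v-\eta_t)^2\lesssim L^3(\alpha^2+A^{2q+2}N^{-\gamma}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For a set $E$ of locations, write $\mu(E)=\Pr(Z\in E)$. For a cube $Q$, let $E_Q$ be the set of $z\in Q$ that no set of training points in $Q$ reproduces. For a set $I$ of training points in $Q$, let $E_{Q,I}\supset E_Q$ be the set of $z\in Q$ that $I$ does not reproduce.

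Consider the span of the vectors $\phi(Z_i)$ with $Z_i\in Q$. Among the subsets that form a basis of it, take one of maximal volume and call it $I$. It is empty if $Q$ holds no point. By Cramer's rule, $I$ reproduces every training location in $Q$, so $E_{Q,I}$ holds no training point. Now $E_{Q,I}$ depends only on the points of $I$. Given that the training set has size $n'$, a union bound over $I$ shows that $\mu(E_Q)>y$ has probability at most $\sum_{j\le r}\binom{n'}j(1-y)^{n'-j}$ for $0\le y<1$. Averaging over the Poisson size gives
\[
 \Pr(\mu(E_Q)>y)\le\sum_{j\le r}\frac{N^j}{j!}e^{-Ny}\le e\,n^re^{-Ny}.
\]

Let $H_Q$ be the set of $z$ for which $Q$ is the selected cube. These sets partition $[0,1)^{d^*}$. Both $H_Q$ and the vote on $H_Q$ depend only on the training points in $Q$. If $Q$ has level less than $L$, then $H_Q$ is covered by the sets $E_{Q'}$ of its $2^{d^*}$ children. If $Q$ has level $L$, then $\mu(H_Q)\le(n2^{-L})^{d^*}\le1/N$, because $Z$ has Lebesgue density at most $n^{d^*}$.

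The number of cubes is polynomial in $n$. Thus $h=\max_Q\mu(H_Q)$ satisfies $\Pr(Nh>y)\le n^Ce^{-y/C}$, and so $\E e^{Nh/(2C)}\le1+n^C$. By Jensen's inequality, for large enough $C_0$,
\begin{equation}\label{eq:h}
 \E e^{h/\delta}\le2 .
\end{equation}

(i) Write $\zeta=\sum_Q\zeta_Q$, where $\zeta_Q$ is the integral over $\{z\in H_Q\}$. Since the training set is a Poisson process, the $\zeta_Q$ of any one level are independent. We have $(L+1)|\zeta_Q|\le h/(2\delta)$ and, by the Cauchy--Schwarz inequality, $\sum_Q\zeta_Q^2\le h\,\mu\bar f^2$. Any bounded variable $F$ satisfies
\begin{equation}\label{eq:mgf}
 \log\E e^{F-\E F}\le\E(e^F-1-F)\le\tfrac12\E F^2e^{|F|}.
\end{equation}
H\"older's inequality over the $L+1$ levels now gives
\begin{align*}
 \log\E e^{\zeta-\E\zeta}&\le\frac1{L+1}\sum_Q\log\E e^{(L+1)(\zeta_Q-\E\zeta_Q)}\\
 &\le\frac{L+1}2\,\E\bigl[he^{h/(2\delta)}\bigr]\mu\bar f^2\le2L\delta\,\mu\bar f^2 .
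\end{align*}
The last step uses $h\le\delta e^{h/(2\delta)}$ and \eqref{eq:h}.

(ii) Let $G=\Lambda(g-t)$ and $\bar A=A^{q+1}$. By the chain rule, $\|G\|_{C^p}\lesssim\bar A$ uniformly in $t$. Put $\rho(x,z)=\eta_t(x)-G(z)$. Since $\|Z-w(\xi)\|\lesssim1/n$, Lemma \ref{lem:score}(iii) gives
\[
 \mu\rho^2\lesssim\alpha^2+\bar A^2n^{-2(p\wedge1)}\le\alpha^2+\bar A^2N^{-\gamma}.
\]
The weights $a_i$ do not depend on the labels, so $v(z)=\E\sum_ia_i\eta_t(\xi_i)$. By Jensen's inequality, it is enough to bound the expected squared $L^2(\mu)$ norms of the three terms in
\[
 \sum_ia_i\eta_t(\xi_i)-\eta_t(x)=\Bigl[\sum_ia_iG(Z_i)-G(z)\Bigr]+\sum_ia_i\rho(\xi_i,Z_i)-\rho(x,z).
\]
The third has just been bounded.

The weights reproduce the Taylor polynomial of $G$ at $z$. So the first term is $O(\bar A2^{-lp})$ where the selected cube has level $l$. This bound is trivially true where no cube qualifies. The locations of level $l$ have mass at most $\min\{1,2^{ld^*}h\}\le(2^{ld^*}h)^\gamma=2^{2lp}h^\gamma$. The expected squared norm is therefore $O(L\bar A^2\E h^\gamma)=O(L^2\bar A^2N^{-\gamma})$.

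For the second term, each training point lies in $L+1$ cubes, so it is used on a set of mass at most $(L+1)h$. The squared norm is at most $r(L+1)h\sum_i\rho(\xi_i,Z_i)^2$, with the sum over the whole training set. The event $h\le2L\delta$ contributes $O(L^2\delta N\mu\rho^2)=O(L^3\mu\rho^2)$ to the expectation. Its complement has probability at most $2n^{-4}$ by \eqref{eq:h}. Since $h\le1$ and $|\rho|\le1$, it contributes $O(LN/n^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

The last lemma passes from one vote to the committee.

\begin{lem}[Deviation of a round]\label{lem:round}
For every $y>0$, with probability at least $1-2Je^{-y}$,
\[
 |\CC-\CC^\circ+\Delta_t(w)|\le\Delta_t(w)+C\Bigl[L\sqrt{\frac y{nB}}+\frac{L^2y}n+B^{-J}\Bigr].
\]
\end{lem}

\begin{proof}
Write $\Delta=\Delta_t(w)$. We have $\CC-\CC^\circ=\sum_jc_jF_j$, where
\[
 F_j=\frac1{NB}\sum_{i\in\mathrm{test}}\bigl[\Psi_t(Y_i,\bar V_j(Z_i))-\Psi_t(Y_i,\eta_t(\xi_i))\bigr].
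\]
Fix $j$, and put $B'=jB/J$ and $W=\int\cR(x,\bar V_j(z))\,d\mu$. By Lemma \ref{lem:score}(ii), $F_j$ has conditional mean $-W$ given the training sets.

\emph{Mean.} Expand $\cR(x,\cdot)$ around $v(z)$ to order $2J-1$. The votes at $z$ are bounded and i.i.d. Hence each central moment of $\bar V_j(z)$ of order $1,\dots,2J-1$ is a polynomial in $1/B'$ with bounded coefficients and no constant term, and the moment of order $2J$ is $O(B^{-J})$. It follows that
\[
 \E W=\Delta+\sum_{i=1}^{J-1}e_i(jB/J)^{-i}+O(B^{-J}),
\]
where the $e_i$ are bounded and do not depend on $j$. By the choice of the $c_j$,
\begin{equation}\label{eq:mean}
 \sum_jc_j\E F_j=-\Delta+O(B^{-J}),\qquad\E W\le\Delta+C/B .
\end{equation}

\emph{Training noise.} Let $\E_i$ denote expectation given the first $i$ training sets, and let $W_i=\E_iW+B^{-2}$. Let $V_i$ be the $i$th vote and $\bar V^{-i}=\bar V_j-V_i/B'$. Define
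\[
 f(x,z,u)=\E_{i-1}\bigl[\cR(x,\bar V^{-i}(z)+u/B')-\cR(x,\bar V^{-i}(z))\bigr].
\]
By independence, $W_i-W_{i-1}=\zeta-\E_{i-1}\zeta$ with $\zeta=\int f(x,z,V_i(z))\,d\mu$. For $|u|\le r$, both arguments of $\cR$ are within $O(1/B)$ of $\bar V_j(z)$. The Lipschitz property of $\sqrt\cR$ and Jensen's inequality give
\[
 |f(x,z,u)|\le\bar f(x,z):=\frac CB\bigl(\E_{i-1}\cR(x,\bar V_j(z))+B^{-2}\bigr)^{1/2}.
\]
Here $\bar f\lesssim1/B$ and $\mu\bar f^2=C^2W_{i-1}/B^2$. Apply Lemma \ref{lem:vote}(i) conditionally to $sf$. For $|s|\le cn/L^2$, we obtain
\[
 \E_{i-1}e^{sW_i}\le\exp\bigl((s+as^2)W_{i-1}\bigr),\qquad a=\frac{C'L^2}{nB}.
\]
Now let $|s|\le c'n/L^2$ with $c'=\min\{c/2,1/(4C')\}$. By induction, the first $B$ iterates of $s$ under the map $u\mapsto u+au^2$ stay within $4aBs^2\le|s|$ of $s$. So the last display can be applied for $i=B',\dots,1$ in turn, which yields
\begin{equation}\label{eq:W}
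 \log\E e^{s(W-\E W)}\le4C'L^2s^2W_0/n .
\end{equation}

\emph{Test noise.} Given the training sets, the summands of $F_j$ are bounded and i.i.d., with second moment at most $CW$ by Lemma \ref{lem:score}(ii). By \eqref{eq:mgf}, $\E e^{sF_j}\le\E\exp((-s+Cs^2/n)W)$ for $|s|\le n$. Combining this with \eqref{eq:mean} and \eqref{eq:W}, we get
\[
 \log\E e^{s(F_j-\E F_j)}\lesssim\frac{L^2s^2}n\Bigl(\Delta+\frac1B\Bigr)\qquad\text{for }|s|\le c''n/L^2 .
\]
By Chernoff's bound, with probability at least $1-2e^{-y}$,
\[
 |F_j-\E F_j|\lesssim L\sqrt{(\Delta+1/B)y/n}+L^2y/n .
\]
Sum over $j$ with weights $|c_j|$ and use \eqref{eq:mean}. The claim follows from the inequality $CL\sqrt{\Delta y/n}\le\Delta+C^2L^2y/n$.
\end{proof}

\end{document}
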